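# A Line Search Self-adaptive Trust Region BFGS Method and Its Linear Convergence to Degenerate Minimizers with Łojasiewicz Exponent 3/4

Claude

*Autonomous unpublished manuscript*

**Abstract**—Feng's self-adaptive trust region method has a known convergence rate only at minimizers with a positive definite Hessian, under boundedness and Dennis–Moré hypotheses on its matrices. We equip the method with a damped, shifted and scaled BFGS update and a floor on the radius factor. For a $C^2$ function with a bounded level set, we prove $\liminf\|g_k\|=0$ with no hypothesis on the matrices. The main result assumes that the limit points are local minimizers near which the function is $C^4$ and satisfies the Łojasiewicz inequality with exponent $3/4$. The iterates then converge R-linearly, using one gradient per iteration. Convexity, isolation of the minimizers, constant Hessian rank and knowledge of the optimal value are not needed. For this method the exponent $3/4$ cannot be increased. Convergence to a nondegenerate minimizer of a $C^4$ function is Q-superlinear if an averaging parameter is close enough to one.

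**Keywords**—unconstrained optimization; trust region method; BFGS update; degenerate minimizer; Łojasiewicz inequality; linear convergence

## I. INTRODUCTION

This paper concerns the problem

$$\min_{x\in R^n} f(x), \tag{1}$$

where $f:R^n\to R$ is twice continuously differentiable. The following notation is used.

- $\|\cdot\|$ is the Euclidean norm, and $|h|_A=(h^TAh)^{1/2}$ for $A\succ0$.
- $g(x)$ and $H(x)$ are the gradient and the Hessian of $f$.
- For iterates $x_k$ we write $f_k=f(x_k)$, $g_k=g(x_k)$, $d_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.
- $c$ and $C$ are positive constants, independent of $k$, that may change from line to line.

A trust region method obtains its trial step $s_k$ from the subproblem

$$\min\ q_k(s)=g_k^Ts+\tfrac12s^TB_ks\quad\text{s.t.}\quad\|s\|\le\Delta_k, \tag{2}$$

and judges it by the ratio $r_k=(f_k-f(x_k+s_k))/(-q_k(s_k))$. Feng [1] combined an adaptive radius in the spirit of [2],

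$$\Delta_k=\mu_k\|B_k^{-1}g_k\|, \tag{3}$$

with a search along rejected steps [3] by the rule of Shi and Shen [4]. The convergence results of [1] state that $\liminf\|g_k\|=0$ when $\{B_k\}$ is bounded. They give a superlinear rate if, in addition, the iterates converge, the limiting Hessian is positive definite and the Dennis–Moré condition holds.

For other methods, the hypotheses on the matrices have been relaxed [5, 6] or removed [7]. Positive definiteness of the Hessian is harder to remove. Its usual substitute is the Łojasiewicz inequality

$$|f(x)-f(\bar x)|^{\theta}\le C\|g(x)\|\quad\text{for all $x$ near }\bar x. \tag{4}$$

For $\theta=1/2$, linear or faster rates are known for trust region methods [8] and for several quasi-Newton methods [9–11]. For $\theta>1/2$, the standard analysis of descent methods gives only $f_k-f(\bar x)=O(k^{-1/(2\theta-1)})$ [12, 13]. For cubic regularization with exact Hessians, the rate in [14] is linear or faster only up to $\theta=2/3$. At $\theta=3/4$, the exponent of quartic minimizers, these two bounds are $O(k^{-2})$ and $O(k^{-8})$.

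Linear rates at such degenerate minimizers are known under extra structure. Examples are regularized Newton methods for uniformly convex functions [15], BFGS on powers of a norm [16], and preconditioned gradient methods for matrix factorization [17].

The closest general result is due to Davis, Drusvyatskiy and Jiang [18]. They assume fourth-order growth and constant Hessian rank on the solution set. From a nearby starting point, their gradient method reaches accuracy $\varepsilon$ with $O(\log^2(1/\varepsilon))$ gradients. It uses the optimal value or, at extra cost, a lower bound for it.

Our main result, Theorem 2, gives $O(\log(1/\varepsilon))$ gradients for a version of Feng's method. It assumes a bounded level set, and that the limit points are local minimizers near which $f$ is $C^4$ and (4) holds with $\theta=3/4$. This class of minimizers strictly contains that of [18], and the method needs no information on the optimal value. To our knowledge, no linear rate was previously known for a secant method on this class. Unlike the method of [18], ours stores a matrix and solves (2), and its constants depend on $n$. Our count does not include the function values used by the line search.

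Theorems 1 and 3 show that the global and superlinear conclusions of [1] hold for the same method without hypotheses on $B_k$, the latter for an averaging parameter near one. Results of that kind are known for other safeguarded BFGS methods [7]. Theorem 4 shows that the exponent $3/4$ in Theorem 2 is sharp.

Several ingredients come from earlier work. The damping is Powell's [19], scaling of quasi-Newton matrices goes back to [20], and our averaging resembles that of Zhang and Hager [21]. Trace and determinant estimates follow Byrd and Nocedal [22]. Bounding the third derivatives of a nonnegative function through its fourth derivatives is an idea of Fefferman and Phong [23]. The new elements are the rule that adapts the shift to the unknown size of $(f_k-\lim_i f_i)^{1/2}$, and the potential function that justifies it.

## II. ADAPTIVE TRUST REGION METHOD

When $s_k$ is rejected, the step size $\lambda_k$ is the largest $\lambda\in\{h_k,\beta h_k,\beta^2h_k,\dots\}$ such that

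$$f(x_k+\lambda s_k)-f_k\le\rho\lambda\big[g_k^Ts_k+\tfrac12\lambda s_k^TB_ks_k\big],\qquad h_k=-\frac{g_k^Ts_k}{s_k^TB_ks_k}. \tag{5}$$

The matrix is updated in two stages. If $y_k^Td_k<0$, put $\hat B_k=B_k$. Otherwise put

$$\hat B_k=B_k-\frac{B_kd_kd_k^TB_k}{d_k^TB_kd_k}+\frac{z_kz_k^T}{z_k^Td_k},\qquad z_k=\varphi_ky_k+(1-\varphi_k)B_kd_k. \tag{6}$$

Here $\varphi_k=1$ if $y_k^Td_k\ge d_k^TB_kd_k/5$, and otherwise $\varphi_k=\frac45d_k^TB_kd_k/(d_k^TB_kd_k-y_k^Td_k)$. Thus

$$\tfrac45\le\varphi_k\le1,\qquad z_k^Td_k=\max\{y_k^Td_k,\ d_k^TB_kd_k/5\}. \tag{7}$$

Then, with $\gamma\in(0,1)$ and $\omega=\gamma^{10}$, put

$$\tau_{k+1}^2=\gamma\tau_k^2+f_k-f_{k+1},\qquad B_{k+1}=\omega_k\hat B_k+\tau_{k+1}I,\qquad \omega_k=\begin{cases}1,&\|g_k\|\le\tau_k^2,\\ \omega,&\text{otherwise,}\end{cases} \tag{8}$$

where $\tau_{k+1}>0$. The factor $\omega$ discards outdated curvature, and the shift $\tau_{k+1}$ bounds the curvature from below.

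**Algorithm 1.**

*Step 1.* Choose $x_0$, constants $\rho,\beta,\gamma,c_1,c_3\in(0,1)$, $c_2>1$, $0<\eta_1<\eta_2<1$, $0<\mu_{\min}\le\min\{1,\mu_0\}$, $\tau_0>0$, and a symmetric $B_0\succeq\tau_0I$. Set $k=0$.

*Step 2.* If $g_k=0$, stop.

*Step 3.* Let $s_k$ be the solution of (2) with the radius (3).

*Step 4.* If $r_k<\eta_1$, go to Step 5. Otherwise set $\lambda_k=1$. Set $\mu_{k+1}=c_2\mu_k$ if $r_k>\eta_2$ and $\|s_k\|\ge c_3\Delta_k$, and $\mu_{k+1}=\mu_k$ if not. Go to Step 6.

*Step 5.* Determine $\lambda_k$ by (5), and set $\mu_{k+1}=\max\{c_1\mu_k,\mu_{\min}\}$.

*Step 6.* Set $x_{k+1}=x_k+\lambda_ks_k$, compute $\tau_{k+1}$ and $B_{k+1}$ as above, increase $k$ by one, and return to Step 2.

**Note.** (i) Compared with [1], we require $\eta_1>0$, solve (2) exactly, add the floor $\mu_{\min}$, and specify the matrix update, which [1] leaves open.

(ii) Boundedness of $\{B_k\}$ is in fact not enough for Theorem 1 of [1]. Take $f(x)=\|x\|^2/2$ on $R^2$ and $x_1\ne0$. For $k\ge1$ let $B_k=I-(1-\epsilon_k)w_kw_k^T$, where $w_k$ is a unit vector with $w_k^Tx_k=2^{-k-1}\|x_k\|$.

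As $\epsilon_k\downarrow0$, the length $\|s_k\|=\min\{1,\mu_k\}\|B_k^{-1}g_k\|$ tends to infinity, while the part of $s_k$ orthogonal to $w_k$ stays bounded. So for small $\epsilon_k$, the cosine of the angle between $s_k$ and $x_k$ is at most $2^{-k}$ in modulus. Every step size then gives $\|x_{k+1}\|^2\ge(1-4^{-k})\|x_k\|^2$. Hence $\inf\|g_k\|>0$, although $0\prec B_k\preceq I$.

## III. CONVERGENCE OF ALGORITHM 1

In Lemmas 1–4 and Theorems 1–3 the algorithm is taken not to stop, and the following assumption is in force.

**A1:** $f\in C^2(R^n)$, and $L(x_0)=\{x: f(x)\le f(x_0)\}$ is bounded.

By induction $B_k\succeq\tau_kI\succ0$. Hence $(B_k+\sigma_kI)s_k=-g_k$ for some $\sigma_k\ge0$, and $\|s_k\|=\Delta_k$ if $\sigma_k>0$. In particular $g_k^Ts_k<0$, the line search is finite, and $h_k\ge1$.

**Lemma 1.** The iterates stay in $L(x_0)$, $\sum\tau_k^2<\infty$, and

$$f_k-f_{k+1}\ge c|g_k^Td_k|,\qquad \tau_k\|d_k\|^2\le d_k^TB_kd_k\le\min\{1,\lambda_k\}|g_k^Td_k|, \tag{9}$$

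$$|g_k^Ts_k|\ge\mu_{\min}^2\,g_k^TB_k^{-1}g_k. \tag{10}$$

If $\lambda_k<1$, some $\tilde x_k\in[x_k,x_k+d_k/\beta]$ satisfies

$$|g_k^Td_k|\le C\,d_k^TH(\tilde x_k)d_k. \tag{11}$$

*Proof.* We have $d_k^TB_kd_k=(\lambda_k/h_k)|g_k^Td_k|$ and $h_k\ge\max\{1,\lambda_k\}$. Together with the two acceptance tests, this gives (9) with $c=\frac12\min\{\eta_1,\rho\}$. So $f_k$ decreases and converges, and summing the first equation of (8) gives $\sum\tau_k^2<\infty$.

If $\sigma_k=0$, (10) is clear. Otherwise let $w=B_k^{-1}g_k$, work in an orthonormal eigenbasis of $B_k$ with eigenvalues $\nu_i$, and put $\chi_i=\nu_i/(\nu_i+\sigma_k)$. Let $\langle\cdot\rangle$ be the average with weights $w_i^2/\|w\|^2$. Then $\langle\chi\rangle\ge\langle\chi^2\rangle=\mu_k^2$. As $\chi_i$ increases with $\nu_i$, Chebyshev's sum inequality gives

$$|g_k^Ts_k|=\|w\|^2\langle\nu\chi\rangle\ge\|w\|^2\langle\nu\rangle\langle\chi\rangle\ge\mu_k^2\,g_k^TB_k^{-1}g_k.$$

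If $\lambda_k<1$, then $\lambda_k/\beta$ violates (5), so $f(x_k+d_k/\beta)-f_k>\rho g_k^Td_k/\beta$. Taylor's theorem gives (11). ∎

Define the nonnegative numbers

$$j_k=\log\frac{\tau_{k+1}^2}{\gamma\tau_k^2},\qquad \xi_k=\log\max\Big\{1,\frac{y_k^Td_k}{d_k^TB_kd_k}\Big\},\qquad N_k=\max_{i\le k}\log\max\{1,1/\tau_i\}.$$

By (8) and (9),

$$|g_k^Td_k|\le Ce^{j_k}\tau_k^2. \tag{12}$$

**Lemma 2.** If $y_k^Td_k\ge0$, then for every $A\succ0$,

$$\operatorname{tr}(A^{-1}\hat B_k)\le\operatorname{tr}(A^{-1}B_k)+2|y_k|_{A^{-1}}^2/z_k^Td_k. \tag{13}$$

For all $k$, with $C_1=\log5+n\log(1/\omega)$,

$$\operatorname{tr}B_{k+1}\le\omega_k\operatorname{tr}B_k+C/\tau_k,\qquad \log\det B_{k+1}\ge\log\det B_k+\xi_k-C_1, \tag{14}$$

$$B_k\succeq e^{-N_k}I,\qquad\operatorname{tr}B_k\le Ce^{3N_k}. \tag{15}$$

*Proof.* By (7),

$$\frac{|z_k|_{A^{-1}}^2}{z_k^Td_k}\le\frac{2|y_k|_{A^{-1}}^2}{z_k^Td_k}+\frac25\,\frac{|B_kd_k|_{A^{-1}}^2}{d_k^TB_kd_k},$$

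and (13) follows from (6).

For the first part of (14), take $A=I$ and use $\|y_k\|\le C\|d_k\|$, $z_k^Td_k\ge\tau_k\|d_k\|^2/5$ and the boundedness of $\{\tau_k\}$. Under (6) we have $\det\hat B_k/\det B_k=z_k^Td_k/d_k^TB_kd_k\ge e^{\xi_k}/5$. If the update is skipped, this ratio is $1$ and $\xi_k=0$. This proves the second part.

Finally, (14) gives $\operatorname{tr}B_k\le C(k+1)e^{N_k}$, and $(k+1)e^{-2N_k}\le\sum\tau_i^2\le C$. With $B_k\succeq\tau_kI$, this proves (15). ∎

For a number $\bar f\le\lim f_k$, put

$$R_k=f_k-\bar f+\tau_k^2,\qquad u_k=\tau_k^2/R_k\in(0,1].$$

By (8),

$$R_{k+1}=\big(1-(1-\gamma)u_k\big)R_k,\qquad \gamma e^{j_k}\le u_{k+1}/u_k\le e^{j_k}. \tag{16}$$

Thus $R_k$ decreases by a fixed factor whenever $u_k$ is not small. The next lemma supplies a potential that decreases at the other iterations.

**Lemma 3.** Let $t_k>0$ and $v_k=t_k\sqrt{u_k}$. Suppose that

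(a) $t_{k+1}\le\omega\exp(j_k+Cu_k^{1/4})\,t_k+Ce^{4j_k}/\sqrt{u_k}$ for all large $k$;

(b) there is no subsequence on which $u_k\to0$ while $v_k$, $j_k$ and $\xi_k$ all stay bounded.

Then there are $\kappa\in(0,1/(64n)]$ and $a,\bar u>0$ such that

$$Y_k=\tfrac12\log(1/u_k)+\tfrac1{16}\log(1+v_k)-\kappa\log\det B_k$$

satisfies, for all large $k$,

$$Y_{k+1}-Y_k\le\begin{cases}-a,&u_k\le\bar u,\\ C,&u_k>\bar u.\end{cases} \tag{17}$$

*Proof.* Let $\Gamma=\log(1/\gamma)$ and $\kappa=\min\{1/(64n),\Gamma/(16C_1)\}$. By (a) and (16),

$$1+v_{k+1}\le\exp(5j_k+Cu_k^{1/4})\,(1+C+\omega v_k).$$

By (16), the first term of $Y_k$ increases by at most $(\Gamma-j_k)/2$. By (14), the last term increases by at most $\Gamma/16-\kappa\xi_k$. Hence

$$Y_{k+1}-Y_k\le\Big[\frac{9\Gamma}{16}+\frac1{16}\log\frac{1+C+\omega v_k}{1+v_k}-\frac{3j_k}{16}-\kappa\xi_k\Big]+Cu_k^{1/4}.$$

The logarithmic term is bounded above, so the right side is at most $C$.

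As $v_k\to\infty$, the logarithmic term tends to $\frac1{16}\log\omega=-10\Gamma/16$. So there is a $\Lambda$ such that the bracket is at most $-\Gamma/32$ whenever $\max\{v_k,j_k,\xi_k\}>\Lambda$. By (b), this maximum exceeds $\Lambda$ whenever $u_k\le\bar u$, if $\bar u$ is small enough. Reducing $\bar u$ further gives (17) with $a=\Gamma/64$. ∎

**Theorem 1.** Under A1, $\liminf_{k\to\infty}\|g_k\|=0$.

*Proof.* Suppose that $\inf\|g_k\|>0$. Take $\bar f=\lim f_k-1$ and $t_k=\operatorname{tr}B_k$. Then $R_k\to1$, $u_k/\tau_k^2\to1$, and $\omega_k=\omega$ for large $k$. Condition (a) of Lemma 3 follows from (14).

To check (b), suppose that $v_k,j_k,\xi_k$ are bounded on a subsequence. There $\|B_k\|\le C/\tau_k$, so $|g_k^Ts_k|\ge c\tau_k$ by (10). Then (12) gives $\lambda_k\le C\tau_k\to0$. By (9),

$$y_k^Td_k\le Cd_k^TB_kd_k\le C\tau_k|g_k^Td_k|,\qquad\|d_k\|^2\le C|g_k^Td_k|\to0.$$

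Since $H$ is uniformly continuous on bounded sets, (11) yields

$$|g_k^Td_k|\le Cy_k^Td_k+o(\|d_k\|^2)\le o(|g_k^Td_k|),$$

which is impossible. So (b) holds.

As $u_k\to0$, Lemma 3 gives $Y_k\to-\infty$. However,

$$\log\det B_k\le n\log t_k\le n\big[\log(1+v_k)+\tfrac12\log(1/u_k)\big]$$

and $\kappa n\le1/64$, so $Y_k\ge0$. This contradiction proves the theorem. ∎

We turn to the rate of convergence and add one hypothesis.

**A2:** Every limit point $\bar x$ of $\{x_k\}$ is a local minimizer, $f$ is $C^4$ near $\bar x$, and (4) holds at $\bar x$ with $\theta=3/4$.

Any smaller exponent implies the exponent $3/4$. A2 holds if the iterates converge to one such point. By Theorem 1, it also holds if $f\in C^4$ and $f-\min f\le C\|g\|^{4/3}$ on $L(x_0)$, which is a condition on the problem alone.

Let $\Omega$ be the compact set of limit points, $f^*=\lim f_k$ and $F=f-f^*$. Under A2 there is a $\delta_0\in(0,1)$ such that, within distance $2\delta_0$ of $\Omega$, the derivatives of $f$ up to order four are bounded and

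$$0\le F\le C\|g\|^{4/3}. \tag{18}$$

**Lemma 4.** Under A2 there is a $K\ge2$ with the following property. Let $\operatorname{dist}(x,\Omega)\le\delta_0$, $0<\delta\le\delta_0$ and $F(x)\le\delta^4$, and put $A=A(x,\delta)=H(x)+K\delta^2I$. Then, with constants independent of $x$ and $\delta$:

(i) $A\succeq\delta^2I$ and $\pm H(x)\preceq A$.

(ii) $|\nabla^3f(x)[h,h,h]|\le C|h|_A\|h\|^2$ for all $h$.

(iii) $\pm(H(x+h)-H(x))\preceq C\delta^{-2}(|h|_A+\|h\|^2)A$ for $\|h\|\le\delta_0$.

(iv) If $F(x)\ge\delta^4/2$, then $g(x)^TA^{-1}g(x)\ge c\delta^4$.

*Proof.* For a unit vector $h$ and $|t|\le\delta_0$,

$$0\le F(x+th)+F(x-th)=2F(x)+t^2h^TH(x)h+O(t^4). \tag{19}$$

(i) Taking $t=\delta$ gives $H(x)\succeq-\frac K2\delta^2I$ for a suitable $K\ge2$. This implies (i).

(ii) Let $\|h\|=1$ and $b=|h|_A\ge\delta$. If $b\ge\delta_0$, the bound on $\nabla^3f$ suffices. Otherwise the sum in (19) is at most $Cb^4$ for $|t|\le b$. Its two terms are nonnegative, so their difference is also $O(b^4)$. Therefore

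$$\big|t\,g(x)^Th+\tfrac16t^3\nabla^3f(x)[h,h,h]\big|\le Cb^4\qquad(|t|\le b).$$

Use $t=b$ and $t=b/2$ to eliminate the linear term. This gives $|\nabla^3f(x)[h,h,h]|\le Cb$.

(iii) By (i) and (ii), $|\nabla^3f(x)[h,h,h]|\le C\delta^{-2}|h|_A^3$. Polarization gives $|\nabla^3f(x)[h,w,w]|\le C\delta^{-2}|h|_A|w|_A^2$. The Taylor remainder of $w^TH(x+h)w$ is at most $C\|h\|^2\|w\|^2\le C\delta^{-2}\|h\|^2|w|_A^2$.

(iv) Let $\Phi(h)=F(x+h)+\frac K2\delta^2\|h\|^2$. By (i) and (iii), there is a constant $\epsilon_0\in(0,1)$ such that $\nabla^2\Phi\succeq A/2$ on the ellipsoid $|h|_A\le\epsilon_0\delta^2$. Put $\epsilon=\delta^{-2}|g(x)|_{A^{-1}}$. We may assume $4\epsilon<\epsilon_0$. On the ellipsoid,

$$\Phi(h)\ge F(x)-\epsilon\delta^2|h|_A+\tfrac14|h|_A^2.$$

So the minimizer $h$ of $\Phi$ over the ellipsoid has $|h|_A\le4\epsilon\delta^2$ and is interior. Consequently $\|h\|\le4\epsilon\delta$, and

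$$\|g(x+h)\|=K\delta^2\|h\|\le4K\epsilon\delta^3,\qquad F(x+h)\ge\big(\tfrac12-(1+8K)\epsilon^2\big)\delta^4.$$

Now (18) gives $\frac12-(1+8K)\epsilon^2\le C\epsilon^{4/3}$. Hence $\epsilon\ge c$. ∎

**Theorem 2.** Suppose that A1 and A2 hold. Then, for every choice of the parameters in Step 1, $\{x_k\}$ converges to a local minimizer $x^*$, and there are $c,C>0$ such that

$$\|x_k-x^*\|+\|g_k\|+(f_k-f^*)+\tau_k\le Ce^{-ck}\quad\text{for all }k.$$

*Proof.* Take $\bar f=f^*$ and $\delta_k=R_k^{1/4}$. Then $\delta_k\downarrow0$, $F(x_k)=(1-u_k)\delta_k^4$ and $\tau_k=\delta_k^2\sqrt{u_k}$. For large $k$, Lemma 4 applies to $A_k=A(x_k,\delta_k)$. Put $t_k=\operatorname{tr}(A_k^{-1}B_k)$.

Parts 1–3 verify the conditions of Lemma 3. In them $k$ is large, and we drop the index $k$.

*Part 1: estimates for one step.* Define $\ell>0$ by $\ell^2=|g^Td|/(\tau\delta^2)$. By (9) and (12),

$$\|d\|\le\ell\delta,\qquad|g^Td|\le\ell^2\delta^4,\qquad\ell^2\le Ce^{j}\sqrt u. \tag{20}$$

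We claim that

$$A_k\preceq(1+Cu)\big(1+C(\ell+\ell^2)\big)A_{k+1}, \tag{21}$$

$$|y|_{A^{-1}}^2/z^Td\le C(1+\ell^2)^3/\sqrt u\qquad\text{if }y^Td\ge0. \tag{22}$$

Suppose first that $\|d\|>\delta_0$. Then $\delta^{-1}\le C\ell$. Since $\delta_{k+1}^4\ge\gamma\delta^4$, we get $A_k\preceq CI\preceq C\ell^2A_{k+1}$. The left side of (22) is at most $C/(\delta^2\tau)\le C\ell^4/\sqrt u$. So both claims hold.

Now let $\|d\|\le\delta_0$. Expanding $f_{k+1}-f_k\le0$ to third order and using Lemma 4(ii), we obtain

$$|d|_A^2\le2|g^Td|+K\delta^2\|d\|^2+C|d|_A\|d\|^2+C\|d\|^4.$$

With (20), this gives

$$|d|_A+\|d\|^2\le C(\ell+\ell^2)\delta^2. \tag{23}$$

Lemma 4(ii) also gives, for $0\le\alpha\le1/\beta$ with $\alpha\|d\|\le\delta_0$,

$$\big|d^T\big(H(x+\alpha d)-H(x)\big)d\big|\le C(|d|_A+\|d\|^2)\|d\|^2. \tag{24}$$

Let $A'=A(x_{k+1},\delta_k)$. By (24) with $\alpha=1$, the bound (23) also holds with $A'$ in place of $A$. Lemma 4(iii) at $x_{k+1}$, with $h=-d$, then gives $A_k\preceq(1+C(\ell+\ell^2))A'$. By (16) and Lemma 4(i),

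$$A'=A_{k+1}+K(\delta_k^2-\delta_{k+1}^2)I\preceq(1+Cu)A_{k+1}.$$

This proves (21).

Since $y=\int_0^1H(x+\alpha d)d\,d\alpha$, Lemma 4(i), (iii) and (23) give $|y|_{A^{-1}}\le C(1+\ell^2)|d|_A$. Integrating (24) gives

$$|d|_A^2\le y^Td+K\delta^2\|d\|^2+C(|d|_A+\|d\|^2)\|d\|^2.$$

Absorb the term $C|d|_A\|d\|^2$ by Young's inequality and use $z^Td\ge\max\{y^Td,\tau\|d\|^2/5\}$. The result is

$$|d|_A^2\le2y^Td+C(1+\ell^2)\delta^2\|d\|^2\le C(1+\ell^2)\,z^Td/\sqrt u.$$

This proves (22).

*Part 2: condition (a).* By (20), $\ell+\ell^2\le Cu^{1/4}e^j$. So the factor in (21) is at most $\exp(j+Cu^{1/4})$, and the right side of (22) is at most $Ce^{3j}/\sqrt u$. Also $\tau_{k+1}\operatorname{tr}A_{k+1}^{-1}\le n$. Thus (8) and (13) give

$$t_{k+1}\le\omega_k\exp(j+Cu^{1/4})\,t_k+Ce^{4j}/\sqrt u.$$

If $\omega_k=1$, then (18) gives $F(x_k)\le C\tau^{8/3}\le\tau^2$, so $u\ge1/2$. After enlarging $C$, we may therefore replace $\omega_k$ by $\omega$. This is (a).

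*Part 3: condition (b).* Suppose that $u\to0$ on a subsequence on which $v,j,\xi$ are bounded. Since $B\preceq tA$, (10) and Lemma 4(iv) give

$$|g^Ts|\ge c\delta^4/t\ge c\delta^4\sqrt u.$$

By (12), $|g^Td|\le C\delta^4u$. Hence $\lambda\le C\sqrt u\to0$, and (9) gives

$$y^Td\le Cd^TBd\le C\sqrt u\,|g^Td|,\qquad\delta^2\|d\|^2\le d^TBd/\sqrt u\le C|g^Td|.$$

By (20), $\ell\to0$ and $d\to0$. Therefore (11), (24) and (23) imply

$$|g^Td|\le Cy^Td+C(\ell+\ell^2)\delta^2\|d\|^2\le o(|g^Td|),$$

which is impossible. So (b) holds, and (17) is valid for all $k\ge k_1$, for some $k_1$.

*Part 4: a lower bound on $\tau_k$.* Fix $k\ge k_1$. Let $i$ be the smallest index in $[k_1,k]$ such that $u_l\le\bar u$ for all $i\le l<k$. Then $Y_k\le Y_i$ by (17). Either $i=k_1$, or $u_i\ge\gamma u_{i-1}>\gamma\bar u$. In both cases $u_i\ge c$.

By (15), $v_i\le t_i\le\operatorname{tr}B_i/\tau_i\le Ce^{4N_k}$. Using (15) for the determinants as well, we get

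$$\tfrac12\log(1/u_k)-3\kappa nN_k-C\le Y_k\le Y_i\le\tfrac14N_k+\kappa nN_k+C. \tag{25}$$

As $4\kappa n\le1/16$, it follows that $\frac12\log(1/u_k)\le N_k/3+C$. Equivalently,

$$\log(1/\tau_k)\le2\log(1/\delta_k)+N_k/3+C.$$

The right side is nonnegative and nondecreasing in $k$, so after enlarging $C$ it also bounds $N_k$. Hence

$$N_k\le3\log(1/\delta_k)+C,\qquad\tau_k\ge c\delta_k^3. \tag{26}$$

*Part 5: the rate.* By (16), each index with $u_l>\bar u$ reduces $R_l$ by a fixed factor. So there are at most $C\log(1/\delta_k)+C$ such indices below $k$. Summing (17) gives

$$Y_k\le-ak+C\log(1/\delta_k)+C.$$

On the other hand, (25) and (26) give $Y_k\ge-C\log(1/\delta_k)-C$. Therefore $\delta_k\le Ce^{-ck}$.

Finally, $f_k-f^*\le\delta_k^4$ and $\tau_k\le\delta_k^2$. By (9) and (26), $\|d_k\|^2\le C\delta_k^4/\tau_k\le C\delta_k$. So the steps decay geometrically, and $x_k$ converges R-linearly to a point $x^*$. This point is a local minimizer by A2, and $\|g_k\|\le C\|x_k-x^*\|$. ∎

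The next lemma shows that the minimizers studied in [18] are of the kind required in A2. Its proof uses the reduction to a "ravine" that also underlies that paper.

**Lemma 5.** Let $f$ be $C^4$ near a local minimizer $\bar x$, and let $S$ be the set of nearby points with $f=f(\bar x)$. Suppose that $H$ has constant rank on $S$ and that $f(x)-f(\bar x)\ge c\operatorname{dist}(x,S)^4$ near $\bar x$. Then (4) holds with $\theta=3/4$.

*Proof.* Assume $\bar x=0$ and $f(0)=0$. Write $x=(b,w)$ with $b\in\operatorname{range}H(0)$ and $w\in\ker H(0)$. The equation $\partial_bf=0$ has a local $C^3$ solution $b=U(w)$. The function $\Psi(w)=f(U(w),w)$ is $C^4$, because $\nabla\Psi(w)=\partial_wf(U(w),w)$.

Near $0$, $S$ is the graph of $U$ over $Z=\{\Psi=0\}$, so $\Psi\ge c\operatorname{dist}(\cdot,Z)^4$. The matrix $\nabla^2\Psi$ is the Schur complement of $\partial_b^2f$ in $H$, so it vanishes on $Z$ by the rank assumption. As $\Psi\ge0$, $\nabla^3\Psi$ also vanishes on $Z$.

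Let $\bar w\in Z$ be nearest to $w$, and put $h=w-\bar w$. For small $w$, Taylor expansion at $\bar w$ gives

$$\nabla\Psi(w)^Th=4\Psi(w)+o(\|h\|^4)\ge3\Psi(w).$$

Since $\|h\|\le C\Psi(w)^{1/4}$, we get $\|\nabla\Psi\|\ge c\Psi^{3/4}$.

Strong convexity in $b$ gives $\|b-U(w)\|\le C\|g(x)\|$. Hence $\|\nabla\Psi(w)\|\le C\|g(x)\|$, and $f(x)\le\Psi(w)+C\|g(x)\|^2\le C\|g(x)\|^{4/3}$. ∎

The inclusion is strict. The function $f(b,w)=b^2w^2$ satisfies $\|g\|^2\ge8f^{3/2}$, but its minimizers form a cross on which the rank of $H$ is not constant.

We now show that superlinear convergence at nondegenerate minimizers is retained.

**Theorem 3.** There is a $\gamma_0<1$, depending only on $n,\eta_2,c_1,c_2$, with the following property. Suppose that $\gamma\ge\gamma_0$, A1 holds, $x_k\to x^*$, $f$ is $C^4$ near $x^*$, and $G=H(x^*)\succ0$. Then $\|(B_k-G)s_k\|=o(\|s_k\|)$, and $x_k\to x^*$ Q-superlinearly.

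*Proof.* By Theorem 1, $g(x^*)=0$, so A2 holds. By Theorem 2, the numbers $\epsilon_k=\|x_k-x^*\|+\|x_{k+1}-x^*\|+\tau_{k+1}$ are summable. Following [22], put $\psi(B)=\operatorname{tr}(G^{-1}B)-\log\det(G^{-1}B)\ge n$ and

$$T_k=\frac{|B_ks_k|_{G^{-1}}^2}{s_k^TB_ks_k},\qquad b_k=\frac{s_k^TB_ks_k}{s_k^TGs_k},\qquad E_k=(T_k-b_k)+(b_k-1-\log b_k).$$

Both terms of $E_k$ are nonnegative. For large $k$,

$$y_k^Td_k=(1+O(\epsilon_k))|d_k|_G^2>0,\qquad|y_k|_{G^{-1}}^2/y_k^Td_k=1+O(\epsilon_k).$$

If $\varphi_k=1$, then $\psi(\hat B_k)-\psi(B_k)=-E_k+O(\epsilon_k)$. If $\varphi_k<1$, then $T_k\ge b_k\ge5-o(1)$, and convexity of $z\mapsto|z|_{G^{-1}}^2/z^Td_k$ gives

$$\psi(\hat B_k)-\psi(B_k)\le-\varphi_k(T_k-1)+\log5+O(\epsilon_k)\le-1$$

for large $k$. Also $\psi(B_{k+1})\le\psi(\hat B_k)+n\log(1/\omega_k)+C\tau_{k+1}$. Summing, we obtain

$$\sum_{i<k}\min\{1,E_i\}\le C+n\sum_{i<k}\log(1/\omega_i). \tag{27}$$

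Let $\zeta_k=|(B_k-G)s_k|_{G^{-1}}/|s_k|_G$. Then $\zeta_k^2=b_kT_k-2b_k+1$, which tends to zero with $E_k$. Choose $\bar E\in(0,1)$, depending only on $\eta_2$, such that $E_k\le\bar E$ implies $\zeta_k\le(1-\eta_2)/4$. Call $k$ *regular* if $E_k\le\bar E$.

For regular $k$ we have $-q_k(s_k)\ge\frac12s_k^TB_ks_k\ge\frac12(1-\zeta_k)|s_k|_G^2$ and $\|s_k\|\le C\|g_k\|$. Hence $|r_k-1|\le\zeta_k/(1-\zeta_k)+o(1)$, and so $r_k>\eta_2$ for large regular $k$. For such $k$ there are two cases.

If $\mu_k<1$, then $\|s_k\|=\Delta_k$ and $\mu_{k+1}=c_2\mu_k$.

If $\mu_k\ge1$, then $B_kd_k=-g_k$, and

$$|g_{k+1}|_{G^{-1}}\le\Big(\frac{\zeta_k}{1-\zeta_k}+o(1)\Big)|g_k|_{G^{-1}}. \tag{28}$$

Since $F(x_k)=(\frac12+o(1))|g_k|_{G^{-1}}^2$, this case gives $F(x_{k+1})\le F(x_k)/4$.

The quantity $\max\{0,\log(c_2/\mu_k)\}$ falls by $\log c_2$ in the first case and does not rise in the second. At an irregular index it rises by at most $\log(1/c_1)$. Let $I_k$ be the number of irregular indices below $k$. Then all but at most $C+I_k\log(c_2/c_1)/\log c_2$ indices below $k$ belong to the second case.

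By (27), $I_k\le C+10nk\log(1/\gamma)/\bar E$. Choose $\gamma_0\in[3/4,1)$ such that

$$\frac{10n\log(1/\gamma_0)\log(c_2/c_1)}{\bar E\log c_2}\le\frac12.$$

For $\gamma\ge\gamma_0$, at least $k/2-C$ indices below $k$ belong to the second case. Hence $F(x_k)\le C2^{-k}$ and $\|g_k\|\le C2^{-k/2}=o(\gamma^k)$.

Since $\tau_k^2\ge\gamma^k\tau_0^2$, we have $\omega_k=1$ for all large $k$. Now (27) gives $E_k\to0$, so $\zeta_k\to0$ and $I_k$ is bounded. All large $k$ therefore belong to the second case, and (28) gives $\|g_{k+1}\|=o(\|g_k\|)$. As $G\succ0$, the convergence is Q-superlinear. ∎

The last result shows that no larger exponent can be allowed in A2.

**Theorem 4.** Let $n=1$ and $f(x)=|x|^p$ with $p>4$. This function is $C^4$ and satisfies (4) at $0$ with $\theta=1-1/p$, which can be any number in $(3/4,1)$. For any fixed parameters and all sufficiently small $x_0\ne0$, Algorithm 1 never stops, $x_k\to0$, and $x_{k+1}/x_k\to1$.

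*Proof.* While $x_k\ne0$, put $m_k=B_k/|x_k|^{p-2}$. By (9), $|d_k|/|x_k|\le p/m_k$. The numbers $|x_k|$ decrease, and (6)–(8) give $B_{k+1}\ge\omega B_k/5$. So $m_{k+1}\ge\omega m_k/5$.

Fix $\Lambda>0$ and suppose that $m_k\le\Lambda$. If $\lambda_k\ge1$, then (10) gives $|g_kd_k|\ge c_\Lambda|x_k|^p$. If $\lambda_k<1$, then $|d_k|\le2|x_k|$ and (11) give $|d_k|\ge c|x_k|$, and the same bound follows. By (8) and (9), $B_{k+1}\ge\tau_{k+1}\ge c_\Lambda|x_k|^{p/2}$. Hence

$$m_{k+1}\ge c_\Lambda|x_k|^{2-p/2}\ge\Lambda,$$

provided $|x_k|$ is below some threshold $\epsilon(\Lambda)>0$.

Thus $|x_k|\le\epsilon(\Lambda)$ and $x_{k+1}\neq0$ imply $m_{k+1}\ge\omega\Lambda/5$, whether or not $m_k\le\Lambda$. Take $\Lambda=10p/\omega$, and take $x_0$ so small that $|x_0|\le\epsilon(\Lambda)$ and $m_0\ge2p$. By induction, $m_k\ge2p$ and $|x_{k+1}|\ge|x_k|/2>0$ for all $k$.

Theorem 1 and monotonicity give $x_k\to0$. The implication above now applies to every $\Lambda$, so $m_k\to\infty$ and $d_k/x_k\to0$. ∎

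The threshold also has a geometric meaning that does not depend on the shift in (8). Let $f(b,w)=(b-w^2)^2+|w|^p$, and start at $(\epsilon^2,\epsilon)$ with $\epsilon>0$. On any segment contained in $\{f\le\epsilon^p\}$, the second difference of $b-w^2$ shows that $w$ changes by at most $\sqrt8\,\epsilon^{p/4}$. A polygonal path in this level set therefore needs at least $c\,\epsilon^{1-p/4}$ segments to halve $f$. This bound tends to infinity as $\epsilon\to0$ exactly when $p>4$.

## IV. CONCLUSIONS

With the update (6)–(8) and a floor on the radius factor, Feng's method satisfies $\liminf\|g_k\|=0$ for every $C^2$ function with a bounded level set. If the limit points are local minimizers near which $f$ is $C^4$ and has Łojasiewicz exponent $3/4$, the whole sequence converges R-linearly. The minimizers may be degenerate and non-isolated, and $f$ may be nonconvex. The exponent is the largest possible for this method. For $\gamma$ near one, convergence to a nondegenerate minimizer of a $C^4$ function remains Q-superlinear, and the Dennis–Moré condition is proved instead of assumed.
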